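\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,enumerate}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{remarks}[equation]{Remarks}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\Part}[1]{\par\medskip\noindent$\bullet$\ Proof of (#1).}
\newcommand{\Step}[1]{\par\medskip\noindent$\bullet$\ \emph{#1.}}

\title[Potentials and the continuum hypothesis]{An optimal transport plan which has Kantorovich potentials if and only if the continuum hypothesis holds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Optimal transport, Kantorovich potentials, infinite cost, continuum hypothesis}
\subjclass[2020]{49Q22, 03E50, 28A35}

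\begin{document}

\begin{abstract}
In 2006, L\'eonard proposed to characterize the optimal plans of a lower semicontinuous $[0,\infty]$-valued cost by the existence of Kantorovich potentials which need not be measurable. We construct an explicit lower semicontinuous cost on $\R^2$ with values in $\{0,1,\infty\}$, and absolutely continuous marginals, whose unique optimal plan has such potentials if and only if the continuum hypothesis holds.
\\
Consequently, if ZFC is consistent, the proposed criterion is undecidable for these data, and no condition which quantifies only over real numbers, Borel sets, Borel functions and Borel measures provably characterizes the existence of such potentials for all lower semicontinuous costs.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

When a transport cost takes infinite values, an optimal plan may have no measurable Kantorovich potentials. One may hope to recover a usable criterion by allowing arbitrary functions. This paper shows where that leads: for one explicit transport problem on the real line, the existence of potentials is the continuum hypothesis.

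\subsection*{Transport plans and their potentials}

Let $\mu$ and $\nu$ be Borel probability measures on Polish spaces $A$ and $B$, and let $c:A\times B\to[0,\infty]$ be lower semicontinuous. A \emph{plan} is an element of the set $P(\mu,\nu)$ of probability measures on $A\times B$ with marginals $\mu$ and $\nu$. The Monge-Kantorovich problem reads
\begin{equation}\tag{$M\!K$}
\textsl{minimize }\int c\,d\pi\quad\textsl{subject to }\pi\in P(\mu,\nu).
\end{equation}
A plan is \emph{finite} if its cost is finite, and \emph{optimal} if it is a finite minimizer. We write $\varphi\oplus\psi$ for the function $(a,b)\mapsto\varphi(a)+\psi(b)$.

\begin{definition}[Potentials]\label{def-pot}
A plan $\pi$ \emph{has potentials} if there are functions $\varphi:A\to\R$ and $\psi:B\to\R$, measurable or not, such that
\begin{equation}\label{eq-pot}
\left\{\begin{array}{ll}
\varphi\oplus\psi\le c&\textrm{on }A\times B,\\
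\varphi\oplus\psi=c&\textrm{on a Borel set of full $\pi$-measure.}
\end{array}\right.
\end{equation}
It is \emph{strongly $c$-monotone} \cite{ST} if \eqref{eq-pot} holds for some Borel functions with values in $[-\infty,\infty)$.
\end{definition}

The first notion comes from L\'eonard's preprint \cite{Leo06}, whose main theorem asserts that, for all $c$, $\mu$ and $\nu$,
\begin{equation}\label{eq-crit}
\textsl{a finite plan is optimal if and only if it has potentials.}
\end{equation}
The absence of any measurability requirement is one of the features stressed there.

\subsubsection*{What is already known}

The results of \cite{Leo06} do not hold in the stated generality. They would make every optimal plan strongly $c$-monotone, which is refuted by Beiglb\"ock, Goldstern, Maresch and Schachermayer \cite[Example 5.1]{BGMS}. L\'eonard's later article \cite{Leo11} records this counterexample and works with measurable functions. No result of \cite{Leo06} is used below.

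Measurable potentials are now well understood. The next theorem extends results of Schachermayer and Teichmann \cite{ST}.

\begin{theorem}[{\cite[Theorem 3]{BGMS}}]\label{res-BGMS}
If $\mu\otimes\nu(\{c<\infty\})=1$, a finite plan is optimal if and only if it is strongly $c$-monotone.
\end{theorem}

Without this assumption, strong $c$-monotonicity is equivalent to a robust form of optimality \cite[Theorem 2]{BGMS}. Another necessary and sufficient condition is given in \cite{BLS}.

Potentials without measurability were taken up by Artstein-Avidan, Sadovsky and Wyczesany \cite{ASW}, for sets rather than plans. Following \cite{BBG}, call a set $\Gamma\subset\{c<\infty\}$ \emph{$c$-potentiable} if some real function $f$ on its first projection satisfies
\begin{equation}\label{eq-potentiable}
c(a,b)-c(a',b)\le f(a)-f(a')\quad\textrm{for all }(a,b),(a',b')\in\Gamma.
\end{equation}
By \cite[Theorem 3.1]{ASW}, this means that $\Gamma$ lies in the $c$-subdifferential of a $c$-transform. A necessary condition is \emph{$c$-path boundedness}: the sums $\sum_{i<n}[c(a_i,b_i)-c(a_{i+1},b_i)]$ along chains $(a_0,b_0),\dots,(a_n,b_n)$ in $\Gamma$ are bounded above once the two ends are fixed.

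\begin{theorem}[\cite{ASW,BBG}]\label{res-ASW}
A $c$-path bounded set $\Gamma$ is $c$-potentiable in each of the following cases:
\begin{enumerate}[(a)]
\item $\Gamma$ is countable;
\item $\{c<\infty\}$ is open and $c$ is continuous on it.
\end{enumerate}
\end{theorem}

Case (a) is from \cite{ASW}, and case (b) is due to Bartz, Bauschke and Gao \cite[Theorem 4.11]{BBG}. Some assumption is needed, as was shown in a correction to \cite{ASW}; see \cite[Fact 1.13 and Example 2.11]{BBG}. Which assumptions suffice is Question Q1 of \cite{BBG}. These results leave room for a Rockafellar-type theorem valid for all lower semicontinuous costs, with path boundedness replaced by a stronger condition.

\subsubsection*{The new result}

We abbreviate the continuum hypothesis $2^{\aleph_0}=\aleph_1$ to CH.

\begin{theorem}\label{res-main}
There are an absolutely continuous probability measure $\mu$ on $\R$ and a lower semicontinuous cost $c:\R^2\to\{0,1,\infty\}$ such that the image $\pi$ of $\mu$ under $a\mapsto(a,a)$ has the following properties.
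\begin{enumerate}[(a)]
\item It is the only finite plan in $P(\mu,\mu)$. In particular, it is optimal.
\item For every $\Gamma\subset\supp\pi$ of cardinality at most $\aleph_1$, there are $\varphi,\psi:\R\to\R$ with $\varphi\oplus\psi\le c$ everywhere and $\varphi\oplus\psi=c$ on $\Gamma$.
\item It is not strongly $c$-monotone.
\item The following statements are equivalent:
\begin{enumerate}[(i)]
\item CH holds;
\item $\supp\pi$ is $c$-potentiable;
\item $\pi$ has potentials;
\item \eqref{eq-pot} holds for some functions $\varphi,\psi:\R\to[-\infty,\infty)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remarks}\
\begin{enumerate}[a.]
\item By (a) and (d), the criterion \eqref{eq-crit} for these data is equivalent to CH. The data are explicit; the axiom of choice plays no part in their definition.
\item The cost is continuous on its domain $\{c<\infty\}$, which is closed. This is the model of forbidden routes which motivates \cite{Leo06}. It differs from the setting of Theorem \ref{res-ASW}(b) only in that the domain is closed instead of open.
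\item The measure $\mu$ lives on $[0,\infty)$. Replace it by $(1-\varepsilon)\delta_{-1}+\varepsilon\mu$, with $0<\varepsilon<1$, and reset $c(-1,-1)=1$. This adds a point which communicates with no other, so (a)--(d) persist, while $\{c<\infty\}$ gets product measure at least $(1-\varepsilon)^2$. The phenomenon thus occurs arbitrarily close to the assumption of Theorem \ref{res-BGMS}.
\item The earlier counterexamples quoted above are settled in ZFC. We know of no earlier transport problem with Borel data for which the existence of potentials is undecidable.
\end{enumerate}
\end{remarks}

Call a condition \emph{projective} if it can be written with quantifiers over integers and real numbers only. Through the usual codes, this allows quantifiers over sequences of points, Borel sets, Borel functions and Borel probability measures. Optimality, strong $c$-monotonicity, and cyclical monotonicity or path boundedness of a Borel set are all projective. The next corollary therefore excludes every criterion of the familiar kind.

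\begin{corollary}\label{res-nocrit}
Assume that ZFC is consistent, and let $c$ range over the lower semicontinuous costs $\R^2\to\{0,1,\infty\}$.
\begin{enumerate}[(a)]
\item No projective condition on $(c,\pi)$ can be proved in ZFC to characterize the optimal plans which have potentials.
\item No projective condition on $(c,\Gamma)$ can be proved in ZFC to characterize the closed $c$-path bounded sets which are $c$-potentiable.
\end{enumerate}
\end{corollary}

Two variants are given in Section \ref{sec-variants}. In the first, the cost has values in $\N\cup\{\infty\}$ and both marginals are Lebesgue measure on $[0,1]$. In the second, the ``only if'' half of \eqref{eq-crit} is equivalent to CH and the ``if'' half to its negation.

\subsection*{An abstract system of inequalities}

Behind the transport problem stands a system of inequalities $u_k(x)+v(y)\ge n$, imposed on $\sigma$-compact sets of pairs $(x,y)$. Bounding a function of two variables by functions of one variable is a known theme in set theory; see for instance \cite{BL,DH}, which deal with arbitrary functions. Our system has to meet two further requirements. It must be explicit, and deleting null sets of unknowns must not make it easier to solve.

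\subsubsection*{The strategy}

A point $y$ consists of two sequences $m$ and $w$. Under CH, order their possible terms so that each has countably many predecessors, as in Sierpi\'nski's decomposition of the plane \cite{Sie}. If a term of $w$ precedes a term of $m$, one integer suffices to say where this happens and which predecessor is involved. We single out sequences of points $y$, called ladders, along which this integer must eventually be large. This yields a solution.

If CH fails, every assignment of integers is constant, and too small, along some ladder. This is deduced from Jech's pressing-down lemma and the free set theorem. To deal with null sets, we let the terms of the sequences matter only up to finitely many binary digits and use Mycielski's theorem on independent perfect sets.

\subsection*{Outline of the paper}

Section \ref{sec-system} defines the system and states two theorems about it. They are applied to optimal transport in Section \ref{sec-transport} and proved in Section \ref{sec-proofs}. The three classical tools just mentioned are recalled in the Appendix.

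\subsection*{Notation}

We work in ZFC, and $\N=\{0,1,\dots\}$. Let $G=(\mathbb{Z}/2\mathbb{Z})^\N$ be the Cantor group. The Haar probability measure of $G$, or of any finite or countable power of $G$, is written $\lambda$. Let $D\subset G$ be the countable subgroup of finitely supported sequences. For $d\in D$, let $|d|$ be the least $l$ such that $d(i)=0$ for all $i\ge l$. Then $|d+d'|\le|d|+|d'|$, and each set $\{|d|\le l\}$ is finite. We write $g\sim g'$ if $g-g'\in D$, and $[g]\in G/D$ for the class of $g$.

\section{The abstract system of inequalities}\label{sec-system}

\subsection{The spaces}

Put $Z=G^\N$, $X=Z^3$ and $Y=Z^2$. Their points are written
\[
x=(r,s,z)\in X,\qquad y=(m,w)\in Y,
\]
where $r=(r_i)_{i\in\N}$, and likewise $s,z,m,w$, are sequences in $G$.

Let $Z_0$ be the set of $z\in Z$ for which there is an $N\in\N$ with this property: for all $i<j$ and all $l$, the element $z_i-z_j$ of $G$ does not vanish identically on the integer interval $[l,2l+i+j+N)$. For fixed $N$ this is a closed condition, which fails with probability at most $\sum_{i,j,l}2^{-(l+i+j+N)}=8\cdot2^{-N}$. Hence
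\begin{equation}\label{eq-Z0}
\begin{array}{l}
Z_0\textrm{ is $\sigma$-compact},\quad\lambda(Z_0)=1,\quad\textrm{and}\\
\textrm{the classes }[z_0],[z_1],\dots\textrm{ are distinct for each }z\in Z_0.
\end{array}
\end{equation}

\subsection{The constraints}

For $k,n\in\N$, let $L_{k,n}$ be the set of $(x,y)\in X\times Y$ such that $z\in Z_0$ and
\begin{itemize}
\item[$(L_1)$] $m_i\sim r_i$ for all $i\le k$, and $|m_k-r_k|\ge n$;
\item[$(L_2)$] for each $i\le k$, there is a $j\ge n$ with $w_i\sim z_j$;
\item[$(L_3)$] $s_n$ is equivalent to a term of $m$, and each of $s_0,\dots,s_{n-1}$ is equivalent to a term of $w$.
\end{itemize}
Since $D$ is countable, $L_{k,n}$ is a finite intersection of countable unions of closed subsets of the compact space $X\times Y$. We fix compact sets $L_{k,n,j}$ with
\[
L_{k,n}=\bigcup_{j\in\N}L_{k,n,j}.
\]
For instance, bound by $j$ the integer $N$, the indices and the lengths $|d|$ which witness the conditions.

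\begin{definition}[Solution]
Let $X'\subset X$ and $Y'\subset Y$. A \emph{solution on $X'\times Y'$} is a family of functions $u_k:X'\to\R$, $k\in\N$, and $v:Y'\to\R$ such that
\begin{equation}\tag{$S$}
u_k(x)+v(y)\ge n\quad\textrm{for all }k,n\in\N\textrm{ and }(x,y)\in L_{k,n}\cap(X'\times Y').
\end{equation}
\end{definition}

\subsection{Statement of the abstract results}

\begin{theorem}[Small subsystems]\label{res-small}
If $X'\subset X$ has cardinality at most $\aleph_1$, there is a solution on $X'\times Y$ with values in $\N$.
\end{theorem}

\begin{theorem}[Subsystems of full measure]\label{res-large}
Let $X'\subset X$ and $Y'\subset Y$ be Borel sets of full measure, and let $((u_k),v)$ be a solution on $X'\times Y'$. Then
\begin{enumerate}[(a)]
\item $v$ is not $\lambda$-measurable;
\item CH holds.
\end{enumerate}
\end{theorem}

\section{Application to optimal transport}\label{sec-transport}

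\subsection{The transport problem}

\subsubsection*{The blocks}
Let $I=\{*\}\cup\N^2\cup\N^3$. Take a copy $E_*$ of $Y$ and, for each $\iota\in I\setminus\{*\}$, a copy $E_\iota$ of $X$. The points of these blocks are written $(*;y)$ and $(\iota;x)$, and their disjoint union is $E$.

Let $C\subset[0,1]$ be the Smith-Volterra-Cantor set, of Lebesgue measure $1/2$. The natural homeomorphism $G\to C$ carries $\lambda$ to the normalized Lebesgue measure of $C$. Renumbering coordinates identifies $(X,\lambda)$ and $(Y,\lambda)$ with $(G,\lambda)$. Enumerate $I$ by $\N$ and identify the $l$-th block with $C+2l$. Then $E$ is a closed subset of $\R$.

Let $\mu$ have density $2^{-l}$ on $C+2l$ and $0$ outside $E$. It is a probability measure with support $E$, and on each block it is a positive multiple of $\lambda$.

\subsubsection*{The cost}
Draw the following arrows between points of $E$, for all $k,n,j\in\N$:
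\begin{equation}\label{eq-arrows}
\left\{\begin{array}{ll}
(k,n;x)\to(k,n+1;x)&\textrm{for }x\in X,\\
(k,n;x)\to(k,n,j;x)&\textrm{for }x\in X,\\
(k,n,j;x)\to(*;y)&\textrm{for }(x,y)\in L_{k,n,j}.
\end{array}\right.
\end{equation}
Let $\mathcal{A}=\{(a,b);\ a\to b\}$ and $\Delta=\{(a,a);\ a\in E\}=\supp\pi$. The cost is
\begin{equation}\label{eq-cost}
c=\left\{\begin{array}{ll}
0&\textrm{on }\mathcal{A},\\
1&\textrm{on }\Delta,\\
\infty&\textrm{elsewhere.}
\end{array}\right.
\end{equation}
The set $\mathcal{A}$ meets each product of two blocks in a compact set, and these products form a locally finite family. So $\mathcal{A}$ and $\Delta$ are disjoint closed sets, and $c$ is lower semicontinuous on $\R^2$ and continuous on its domain.

\begin{lemma}\label{res-transfer}
Let $\varphi,\psi:\R\to[-\infty,\infty)$ satisfy \eqref{eq-pot}. Then there are Borel sets $X'\subset X$ and $Y'\subset Y$ of full measure such that
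\[
u_k(x)=-\varphi(k,0;x),\qquad v(y)=\varphi(*;y)
\]
is a solution on $X'\times Y'$.
\end{lemma}

\begin{proof}
There is a Borel set $E'\subset E$ with $\mu(E')=1$ on which $\varphi+\psi=1$. Both functions are finite on $E'$. If $a,b\in E'$ and $a\to b$, then $\varphi(a)+\psi(b)\le0$, that is, $\varphi(b)\ge\varphi(a)+1$.

Let $Y'=\{y;\ (*;y)\in E'\}$ and let $X'$ be the set of $x$ such that $(\iota;x)\in E'$ for all $\iota\ne*$. These are Borel sets of full measure, since $I$ is countable. If $(x,y)\in L_{k,n,j}\cap(X'\times Y')$, the path
\[
(k,0;x)\to\dots\to(k,n;x)\to(k,n,j;x)\to(*;y)
\]
lies in $E'$ and has $n+2$ arrows. Hence $u_k(x)+v(y)\ge n+2$.
\end{proof}

\subsection{Proof of Theorem \ref{res-main}}\

\Part{a} The cost of $\pi$ is $1$. Any finite plan $\gamma\in P(\mu,\mu)$ is concentrated on $\Delta\cup\mathcal{A}$. Let $\iota$ be $(k,n)$ or $(k,n,j)$, and put
\[
U=E_{(k,0)}\cup\dots\cup E_{(k,n)}\cup E_\iota.
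\]
No arrow enters $U$ from outside, so $\gamma(U^c\times U)=0$. As the two marginals agree, $\gamma(U\times U^c)=0$ too. Every arrow starting in $E_\iota$ ends outside $U$, so these arrows form a $\gamma$-null set. No arrow starts in $E_*$. Therefore $\gamma(\mathcal{A})=0$ and $\gamma=\pi$.

\Part{b} Let $X'$ be the set of $x$ such that $(a,a)\in\Gamma$ for some $a=(\iota;x)$, $\iota\ne*$. It has cardinality at most $\aleph_1$, so Theorem \ref{res-small} provides an $\N$-valued solution on $X'\times Y$. Call \emph{active} the points of $E_*$ and the points $(\iota;x)$ with $x\in X'$. At these points set
\begin{align*}
\varphi(k,n;x)&=n-u_k(x),\\
\varphi(k,n,j;x)&=n+1-u_k(x),\\
\varphi(*;y)&=v(y)+2,
\end{align*}
and $\psi=1-\varphi$. At all other points of $\R$ set $\varphi=\psi=0$.

Then $\varphi\oplus\psi\le1$ on $\Delta$, with equality on $\Gamma$. Consider an arrow $a\to b$. If $a$ is active, so is $b$, and $\varphi(b)\ge\varphi(a)+1$: this is immediate for the first two kinds of arrows in \eqref{eq-arrows}, and it is $(S)$ for the third. Thus $\varphi(a)+\psi(b)\le0$. If $a$ is not active, then $\varphi(a)=0$, and $b$ is either not active or in $E_*$. In both cases $\psi(b)\le0$. So $\varphi\oplus\psi\le c$ everywhere.

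\Part{c} If $\varphi$ were Borel, the function $v$ of Lemma \ref{res-transfer} would be measurable, contrary to Theorem \ref{res-large}(a).

\Part{d} For $\Gamma=\Delta$, condition \eqref{eq-potentiable} says exactly that $f\oplus(1-f)\le c$ on $E\times E$. Under CH, part (b) applies to $\Gamma=\Delta$, and $f=\varphi_{|E}$ gives (ii). If (ii) holds, extending $f$ and $1-f$ by $0$ outside $E$ gives (iii). Clearly (iii) implies (iv). Finally, (iv) implies (i) by Lemma \ref{res-transfer} and Theorem \ref{res-large}(b). \qed

\subsection{Proof of Corollary \ref{res-nocrit}}

We use two standard facts \cite[Chapters 14 and 15]{Jech}. If ZFC is consistent, it has a model in which CH fails. Over such a model, forcing with the countable partial functions from $\omega_1$ to $\R$ makes CH true and adds no real number.

The two models have the same reals, so the construction above gives the same $c$, $\pi$ and $\Delta$ in both, and any projective condition on them has the same truth value in both. In both, $\pi$ is optimal. In both, the closed set $\Delta$ is $c$-path bounded, because a failure of path boundedness shows on a countable subset, which Theorem \ref{res-main}(b) excludes. By Theorem \ref{res-main}(d), however, $\pi$ has potentials and $\Delta$ is $c$-potentiable in the second model, while neither is true in the first. \qed

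\subsection{Two variants}\label{sec-variants}

\begin{corollary}[Lebesgue marginals]
There is a lower semicontinuous cost $[0,1]^2\to\N\cup\{\infty\}$ for which the identity is the only finite plan from Lebesgue measure to itself, and this plan has potentials if and only if CH holds.
\end{corollary}

\begin{proof}
Every nonempty open subset of $(0,1)$ contains finitely many disjoint affine copies of $C$ which cover at least a quarter of its measure, and what remains is open and nonempty. Iterating, we get disjoint affine copies $C_0,C_1,\dots$ of $C$ whose Lebesgue measures $\ell_0,\ell_1,\dots$ add up to $1$. Identify the $l$-th block with $C_l$, and define $c$ on $[0,1]^2$ by \eqref{eq-cost}. This cost is Borel. The proofs of (a) and of the equivalence of (i) and (iii) still apply, since they only use that $\mu$ is concentrated on $E$ and is a positive multiple of $\lambda$ on each block.

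Choose $\chi_l\in\N$ with $\chi_l\to\infty$ and $\sum_l\chi_l\ell_l<\infty$. Let $\chi$ be $\chi_l$ on $C_l$ and $0$ outside $E$, and put $\tilde c=c+\chi\oplus\chi$. For finite $t$, the set $\{\tilde c\le t\}$ is a finite union of compact sets, so $\tilde c$ is lower semicontinuous. As $\chi$ is integrable, $c$ and $\tilde c$ have the same finite plans. Their potentials correspond through $(\varphi,\psi)\mapsto(\varphi+\chi,\psi+\chi)$.
\end{proof}

\begin{corollary}[Both halves of the criterion]
There is a transport problem with a lower semicontinuous $\{0,1,\infty\}$-valued cost which has both optimal and non-optimal finite plans, and has the following property. If CH holds, every finite plan has potentials. If CH fails, none has.
\end{corollary}

\begin{proof}
We adjoin the example of Ambrosio and Pratelli \cite{AP}. Let $\mathbb{T}=\R/\mathbb{Z}$ and let $\theta$ be irrational. Take $A=B=\R\sqcup\mathbb{T}$, with both marginals equal to the average of $\mu$ and Lebesgue measure on $\mathbb{T}$. Extend $c$ by $c(a,a)=1$ and $c(a,a+\theta)=0$ for $a\in\mathbb{T}$, and by $\infty$ at all other new pairs. Every finite plan coincides with $\pi/2$ on $\R^2$. Completing it by the rotation of $\mathbb{T}$ gives an optimal plan, and completing it by the identity gives a non-optimal one.

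Choosing a point in each orbit of the rotation, we get $\varphi:\mathbb{T}\to\mathbb{Z}$ with $\varphi(a+\theta)=\varphi(a)+1$. Then $\varphi\oplus(1-\varphi)=c$ wherever $c$ is finite on $\mathbb{T}^2$. So a finite plan has potentials exactly when $\pi$ does, and Theorem \ref{res-main}(d) applies.
\end{proof}

\section{Proofs of the results of Section \ref{sec-system}}\label{sec-proofs}

\subsection{Proof of Theorem \ref{res-small}}

Let $Q\subset G/D$ be the set of classes of all the terms $r_i,s_i,z_i$ of all the points of $X'$. It has cardinality at most $\aleph_1$. Give it a well-order $\preceq$ in which every element has countably many predecessors. For $\xi\in Q$, fix an injection
\[
e_\xi:\{\eta\in Q;\ \eta\preceq\xi\}\to\N.
\]
Choose also a representative in each class of $G/D$, and let $h(g)=|g-\bar g|$, where $\bar g$ is the representative of $[g]$. Thus
\begin{equation}\label{eq-h}
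|g-g'|\le h(g)+h(g')\quad\textrm{whenever }g\sim g'.
\end{equation}

\Step{The function $v$} Say that $\kappa\in\N$ is a \emph{witness} for $y=(m,w)$ if there are $i,j\le\kappa$ such that
\[
[m_i],[w_j]\in Q,\qquad[w_j]\preceq[m_i]\qquad\textrm{and}\qquad e_{[m_i]}([w_j])\le\kappa.
\]
Let $\kappa(y)$ be the least witness, or $0$ if there is none, and define
\[
v(y)=\max_{i\le\kappa(y)}h(m_i).
\]

\Step{The functions $u_k$} Fix $k\in\N$ and $x=(r,s,z)\in X'$. If $z\notin Z_0$, no constraint involves $x$ and we put $u_k(x)=0$. Suppose that $z\in Z_0$. The set
\[
F=\bigcup_{i\le k}e_{[r_i]}^{-1}(\{0,\dots,k\})\subset Q
\]
is finite. Let $j_0$ be an index for which $[s_{j_0}]$ is the $\preceq$-least of the classes $[s_j]$. By \eqref{eq-Z0}, there is an integer $N>j_0$ such that $[z_j]\notin F$ for all $j\ge N$. Put
\[
u_k(x)=N+h(r_k).
\]

\Step{The inequalities} Let $(x,y)\in L_{k,n}$. If $n<N$, then $u_k(x)\ge n$ and $(S)$ holds. Suppose that $n\ge N$.

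As $j_0<n$, condition $(L_3)$ gives a term of $w$ in the class $[s_{j_0}]$ and a term of $m$ in the class $[s_n]$. Since $[s_{j_0}]\preceq[s_n]$, the point $y$ has a witness.

No witness is at most $k$. Otherwise its indices would satisfy $i,j\le k$, and $(L_1)$ would give $[m_i]=[r_i]$, whence $[w_j]\in F$. But by $(L_2)$, $[w_j]=[z_l]$ for some $l\ge n\ge N$, and this class is not in $F$.

Therefore $\kappa(y)>k$ and $v(y)\ge h(m_k)$. By $(L_1)$ and \eqref{eq-h},
\[
n\le|m_k-r_k|\le h(r_k)+h(m_k)\le u_k(x)+v(y).
\]
This proves the theorem. \qed

\subsection{Ladders}

This subsection is purely combinatorial. For an uncountable set $\Omega$, let $\W(\Omega)$ be the set of pairs $(p,q)$ of sequences in $\Omega$ such that $p_0,q_0,p_1,q_1,\dots$ are all distinct.

\begin{definition}[Ladder]\label{def-ladder}
Let $k\in\N$. A sequence $(p^n,q^n)_{n\in\N}$ in $\W(\Omega)$ is a \emph{$k$-ladder} if there are points
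\[
\rho_0,\dots,\rho_k,\qquad\sigma_0,\sigma_1,\dots,\qquad\zeta_0,\zeta_1,\dots
\]
of $\Omega$, all distinct, such that for every $n$:
\begin{enumerate}[(1)]
\item $p^n_i=\rho_i$ for all $i\le k$;
\item $q^n_i=\zeta_{n(k+1)+i}$ for all $i\le k$;
\item $\sigma_n$ is a term of $p^n$, and $\sigma_0,\dots,\sigma_{n-1}$ are terms of $q^n$.
\end{enumerate}
\end{definition}

There are $k$-ladders for every $k$: choose the points $\rho_i,\sigma_i,\zeta_i$, write down the prescribed terms of $p^n$ and $q^n$, and continue with unused points. The next lemma is the only place where the failure of CH is needed.

\begin{lemma}\label{res-ladder}
Let $\Omega$ have cardinality at least $\aleph_2$, and let $f:\W(\Omega)\to\N$ be any map. There are $k\in\N$ and a $k$-ladder on which $f$ is constantly equal to $k$.
\end{lemma}

\begin{proof}
Below, $M$ and $W$ denote countably infinite subsets of $\Omega$. Fix for each such set $M$ an enumeration $M(0),M(1),\dots$ without repetition. A pair of disjoint sets $(M,W)$ is thereby an element of $\W(\Omega)$.

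\Step{Fixing the beginning of $W$} Given $M$, apply Lemma \ref{res-press} in $\Omega\setminus M$ to the map $W\mapsto(W(i))_{i\le f(M,W)}$. We obtain an integer $k(M)$ and a sequence $\zeta(M)$ of $k(M)+1$ distinct points outside $M$ such that
\begin{equation}\label{eq-W}
\begin{array}{l}
\textrm{every countable subset of $\Omega\setminus M$ lies in some $W\subset\Omega\setminus M$}\\
\textrm{with }f(M,W)=k(M)\textrm{ and }(W(i))_{i\le k(M)}=\zeta(M).
\end{array}
\end{equation}
We also write $\zeta(M)$ for the set of these points.

\Step{Fixing the beginning of $M$} Apply Lemma \ref{res-press} in $\Omega$ to the map $M\mapsto(M(i))_{i\le k(M)}$. We obtain $k\in\N$, distinct points $\rho_0,\dots,\rho_k$ and a family $\mathcal{E}$, cofinal in $\Omega$, such that
\[
k(M)=k\quad\textrm{and}\quad(M(i))_{i\le k}=(\rho_i)_{i\le k}\qquad\textrm{for all }M\in\mathcal{E}.
\]

\Step{Choosing the sets $M_n$} For each $\sigma\in\Omega$, use cofinality to choose $M^\sigma_0,M^\sigma_1,\dots$ in $\mathcal{E}$ with
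\[
\sigma\in M^\sigma_0\quad\textrm{and}\quad M^\sigma_l\cup\zeta(M^\sigma_l)\subset M^\sigma_{l+1}.
\]
The sets $\zeta(M^\sigma_l)\subset M^\sigma_{l+1}\setminus M^\sigma_l$, $l\in\N$, are pairwise disjoint. All of them lie in the countable set $H(\sigma)=\bigcup_lM^\sigma_l$. By Lemma \ref{res-free}, there are distinct points $\sigma_0,\sigma_1,\dots$ with
\begin{equation}\label{eq-free}
\sigma_j\notin H(\sigma_n)\quad\textrm{whenever }j\ne n.
\end{equation}
A given finite set meets only finitely many of the sets $\zeta(M^{\sigma_n}_l)$, $l\in\N$. So we can choose recursively $M_n=M^{\sigma_n}_{l_n}$ in such a way that $\zeta(M_0),\zeta(M_1),\dots$ are pairwise disjoint. Let $(\zeta_j)_{j\in\N}$ be the concatenation of these finite sequences.

\Step{Choosing the sets $W_n$} By \eqref{eq-free}, the points $\sigma_j$, $j\ne n$, are outside $M_n$. By \eqref{eq-W}, they lie in a set $W_n$ which is disjoint from $M_n$, begins with $\zeta(M_n)$, and satisfies $f(M_n,W_n)=k$. The pairs $(M_n,W_n)$ have properties (1)--(3) of Definition \ref{def-ladder}.

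It remains to see that the three lists of points do not overlap. The $\rho_i$ belong to every $M_n$. Hence they belong to no $\zeta(M_n)$, and they differ from each $\sigma_j$, because $\sigma_j\notin M_{j+1}$. Finally $\sigma_j\notin\zeta(M_n)$: for $j\ne n$ this follows from \eqref{eq-free}, and for $j=n$ from $\sigma_n\in M_n$.
\end{proof}

\subsection{Avoiding null sets}

The next lemma moves every injective sequence from a suitable set $\Omega$ into a given set of positive measure, without changing the classes of its terms.

A \emph{tree} is a nonempty set $T$ of finite sequences in $D$ which is closed under taking initial segments. It is \emph{infinitely branching} if each of its members has infinitely many one-term extensions in $T$. The set $[T]$ of its infinite branches is then a nonempty closed subset of $D^\N$, with $D$ discrete, and each member of $T$ lies on a branch.

\begin{lemma}\label{res-codes}
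Let $\mathcal{K}$ be a finite family of compact subsets of $G^\N$ of positive measure. There is a set $\Omega\subset G$ of cardinality $2^{\aleph_0}$ with the following property. For each $K\in\mathcal{K}$ and each injective sequence $\omega\in\Omega^\N$, there is an infinitely branching tree $T$ such that $\omega+d\in K$ for all $d\in[T]$.
\end{lemma}

\begin{proof}
We first note that if $V\subset G$ is a Borel set of positive measure, then for almost every $g$ there are infinitely many $e\in D$ with $g+e\in V$. Indeed, split $V$ into disjoint Borel sets $V_0,V_1,\dots$ of positive measure. Each $V_j+D$ has full measure, by Kolmogorov's zero-one law, and any $g\in\bigcap_j(V_j+D)$ will do.

Fix $K\in\mathcal{K}$. Call $t\in G^l$ \emph{good} if the section $K_t=\{t'\in G^\N;\ (t,t')\in K\}$ has positive measure. The empty sequence is good. By Fubini's theorem, the good elements of $G^l$ form a Borel set, and for good $t$ the set $\{g\in G;\ (t,g)\textrm{ is good}\}$ has positive measure.

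Let $R_{K,l}$ be the Borel set of all $(t,g)\in G^l\times G$ such that, whenever $d\in D^l$ and $t+d$ is good, there are infinitely many $e\in D$ for which $(t+d,g+e)$ is good. As $D^l$ is countable, the first paragraph shows that for every $t$, almost every $g$ satisfies $(t,g)\in R_{K,l}$. So $R_{K,l}$ has full measure in $G^{l+1}$.

Apply Theorem \ref{res-Myc} to all the sets $R_{K,l}$ to get $\Omega$. Given $K$ and $\omega$, let $T$ consist of the $(d_0,\dots,d_{l-1})$ such that every initial segment of $(\omega_0+d_0,\dots,\omega_{l-1}+d_{l-1})$, itself included, is good. This tree is infinitely branching because $(\omega_0,\dots,\omega_l)\in R_{K,l}$ for all $l$. If $d\in[T]$, every initial segment of $\omega+d$ extends to a point of $K$. As $K$ is closed, $\omega+d\in K$.
\end{proof}

\subsection{Completing the proof of Theorem \ref{res-large}}

Identify $X$ and $Y$ with $G^\N$ by interleaving:
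\[
x=(r_0,s_0,z_0,r_1,s_1,z_1,\dots),\qquad y=(m_0,w_0,m_1,w_1,\dots).
\]
In particular, $m_k$ is the coordinate of $y$ with index $2k$. Using inner regularity and \eqref{eq-Z0}, take any compact sets of positive measure
\[
K_X\subset X'\cap\{z\in Z_0\},\qquad K_Y\subset Y',
\]
and let $\Omega$ be given by Lemma \ref{res-codes} for $\mathcal{K}=\{K_X,K_Y\}$.

Say that $(p,q)\in\W(\Omega)$ is \emph{$k$-admissible} if for every $N\in\N$ there is a $y=(m,w)\in Y'$ such that
\begin{equation}\label{eq-adm}
m_i\sim p_i\textrm{ and }w_i\sim q_i\textrm{ for all }i,\qquad|m_k-p_k|\ge N,\qquad v(y)\le k.
\end{equation}

\begin{lemma}\label{res-adm}
Every $(p,q)\in\W(\Omega)$ is $k$-admissible for some $k$. If $k\in\N$ is such that $v\le k$ on $K_Y$, then every $(p,q)\in\W(\Omega)$ is $k$-admissible.
\end{lemma}

\begin{proof}
Let $T$ be the tree given by Lemma \ref{res-codes} for $K_Y$ and $\omega=(p_0,q_0,p_1,q_1,\dots)$. The sets
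\[
F_j=\{d\in[T];\ v(\omega+d)\le j\},\quad j\in\N,
\]
cover the completely metrizable space $[T]$. By Baire's theorem, the closure of some $F_j$ has nonempty interior in $[T]$; no regularity of $F_j$ is needed for this. So there is a $\tau\in T$ such that every extension of $\tau$ in $T$ lies on a branch belonging to $F_j$.

Let $k\ge j$ be any integer such that $2k$ is at least the length of $\tau$. Extend $\tau$ to a member $(d_0,\dots,d_{2k-1})$ of $T$. Given $N$, it has a one-term extension in $T$ with $|d_{2k}|\ge N$, since $\{|d|<N\}$ is finite. Continue to a branch $d\in F_j$. Then $y=\omega+d$ satisfies \eqref{eq-adm}.

If $v\le k$ on $K_Y$, the same argument applies with $j=k$ and $\tau$ empty.
\end{proof}

\begin{lemma}\label{res-noladder}
No $k$-ladder in $\W(\Omega)$ consists of $k$-admissible pairs.
\end{lemma}

\begin{proof}
Suppose that $(p^n,q^n)_{n\in\N}$ is such a ladder, with points $\rho_i,\sigma_i,\zeta_i$ as in Definition \ref{def-ladder}. Choose further points $\rho_i\in\Omega$, $i>k$, so that $(\rho_0,\sigma_0,\zeta_0,\rho_1,\dots)$ is injective. Lemma \ref{res-codes} gives $x=(r,s,z)\in K_X$ with
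\[
r_i\sim\rho_i,\qquad s_i\sim\sigma_i,\qquad z_i\sim\zeta_i\qquad\textrm{for all }i.
\]
Fix $n$. Take $y\in Y'$ satisfying \eqref{eq-adm} for the pair $(p^n,q^n)$ and $N=n+|r_k-\rho_k|$. By property (1) of the ladder, $m_i\sim r_i$ for $i\le k$, and
\[
|m_k-r_k|\ge|m_k-\rho_k|-|r_k-\rho_k|\ge n.
\]
This is $(L_1)$. Property (2) gives $(L_2)$, since $n(k+1)+i\ge n$, and property (3) gives $(L_3)$. As $z\in Z_0$, we have $(x,y)\in L_{k,n}$, and $(S)$ yields
\[
n\le u_k(x)+v(y)\le u_k(x)+k.
\]
This cannot hold for all $n$, since $x$ does not depend on $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{res-large}]\
\Part{a} If $v$ is measurable, the set $\{v\le k\}$ has positive measure for some $k\in\N$, and we may take $K_Y$ inside it. By Lemma \ref{res-adm}, every pair is then $k$-admissible. Since $k$-ladders exist, this contradicts Lemma \ref{res-noladder}.

\Part{b} By Lemma \ref{res-adm}, we can define $f(p,q)$ as the least $k$ for which $(p,q)$ is $k$-admissible. If CH fails, $\Omega$ has cardinality at least $\aleph_2$. Lemma \ref{res-ladder} then gives a $k$-ladder on which $f=k$, again contradicting Lemma \ref{res-noladder}.
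\end{proof}

\appendix
\section{Three classical tools}

\begin{theorem}[Mycielski \cite{Myc}]\label{res-Myc}
For each $j\in\N$, let $n_j\ge1$ and let $R_j\subset G^{n_j}$ have full measure. There is a set $\Omega\subset G$ of cardinality $2^{\aleph_0}$ such that, for every $j$, each $n_j$-tuple of distinct points of $\Omega$ belongs to $R_j$.
\end{theorem}

Mycielski works with Lebesgue measure and obtains a perfect set. The statement above follows because $(G,\lambda)$ is isomorphic, as a Borel probability space, to $[0,1]$ with Lebesgue measure.

The next two lemmas are weak forms of Jech's pressing-down lemma \cite[Chapter 8]{Jech} and of L\'az\'ar's free set theorem \cite{Laz}. Their proofs are short enough to include. A family of subsets of $\Omega$ is \emph{cofinal} in $\Omega$ if every countable subset of $\Omega$ is contained in one of its members.

\begin{lemma}[Pressing down]\label{res-press}
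Let $\Omega$ be an infinite set. Suppose that $F$ assigns to each countably infinite $M\subset\Omega$ a finite sequence of elements of $M$. Then $F$ is constant on a family which is cofinal in $\Omega$.
\end{lemma}

\begin{proof}
Otherwise, for each finite sequence $t$ in $\Omega$ there is a countable set $N_t\subset\Omega$ which is contained in no $M$ with $F(M)=t$. Enlarging a countably infinite set countably many times, we find an $M$ which contains $N_t$ for every finite sequence $t$ in $M$. Taking $t=F(M)$ gives a contradiction.
\end{proof}

\begin{lemma}[Free sequence]\label{res-free}
Let $\Omega$ have cardinality at least $\aleph_2$, and let $H(\sigma)\subset\Omega$ be countable for each $\sigma\in\Omega$. There are distinct points $\sigma_0,\sigma_1,\dots$ such that $\sigma_j\notin H(\sigma_n)$ whenever $j\ne n$.
\end{lemma}

\begin{proof}
Start from a set $\Omega_0\subset\Omega$ of cardinality $\aleph_2$. Given $\Omega_n$ of cardinality $\aleph_2$, take $J\subset\Omega_n$ of cardinality $\aleph_1$. For each $\sigma\in\Omega_n$, the set $H(\sigma)$ misses a point of $J$. A union of $\aleph_1$ sets of cardinality at most $\aleph_1$ has cardinality at most $\aleph_1$. So some $\sigma_n\in J$ lies outside $H(\sigma)$ for $\aleph_2$ points $\sigma\in\Omega_n$. Let $\Omega_{n+1}$ be the set of these points, with the countable set $H(\sigma_n)\cup\{\sigma_n\}$ removed. The sequence $(\sigma_n)$ has the required properties.
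\end{proof}

\end{document}
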